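\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Moving Knife for Proportionality up to a Fractional Good}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the division of indivisible goods and a cake among $n$ agents with
non-negative additive utilities. Li, Li, Liu and Wu (IJCAI 2024) proved that an
allocation that is proportional up to an $\alpha$-fraction of one good
(PROP$\alpha$) always exists and can be found in polynomial time in the
Robertson--Webb model. Here $\alpha$ is the share of an agent's total utility
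that comes from the indivisible goods. We give a short proof: put the
indivisible goods in front of the cake and run the classical moving knife.
The analysis is one sum of $n$ inequalities, and it applies to the original
algorithm as well. With one extra term, it improves the fraction $\alpha$ to
$\frac{n-1}{n}\alpha$, which matches the known lower bound for every $n\ge2$.
We also shorten the proof that maximum Nash welfare allocations are
PROP$\alpha$.
\end{abstract}

\section{Introduction}

An estate often consists of some goods that can be split, such as land, and
others that cannot, such as paintings. If everything can be split, each of $n$
agents can be given a $1/n$ share of her total utility. This guarantee is called
\emph{proportionality} (PROP). If nothing can be split, the standard substitute
is \emph{proportionality up to one good} (PROP1), under which an agent may count
one good that she did not receive towards her share \citep{CFS17}.

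\citet{LLLW24} proposed a notion that interpolates between the two. The
\emph{indivisibility ratio} $\alpha_i$ of agent $i$ is her value for all
indivisible goods divided by her value for everything. Under PROP$\alpha$, she
may count only an $\alpha_i$ fraction of the extra good. The main existence and
computation theorem of Li et al.\ says that this guarantee can always be met in
polynomial time. Their algorithm fills a bag with indivisible goods and
completes it with either cake or one more good, and its analysis is a long case
distinction. We show that the moving knife of \citet{DS61} is enough, and that
the reason fits in a paragraph.

\paragraph{Example}
Four identical agents value two goods $o_1,o_2$ at $0.3$ and $0.1$ and a cake at
$0.6$, so $\alpha=0.4$. An agent without $o_1$ may count $0.4\times0.3=0.12$, and
hence needs utility $0.13$ to reach $1/4$. Move a knife over $o_1$, then $o_2$,
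then the cake, and cut whenever someone is satisfied. The first agent takes
$o_1$, the second takes $o_2$ with cake worth $0.03$, the third takes cake worth
$0.13$, and cake worth $0.44$ is left for the last.

In general, the knife overshoots only when it jumps over an indivisible good,
and such a bundle contains no cake. From the viewpoint of an agent who is at
risk of getting too little, the cake fills at least $(1-\alpha)n$ bundles, so at
most $\alpha n$ bundles overshoot. Spread over $n$ bundles, this loss is an
$\alpha$ fraction of one good each.

\subsection{Main Results}

In Section~\ref{sec:prop}, we turn this count into a proof of the existence and
computation theorem \citep[Theorem~4.1]{LLLW24}, for any number of agents with
non-negative additive utilities and a heterogeneous cake. The proof uses one
elementary lemma and no external result.

The original proof (Claims~4.2 and~4.3 and Lemma~4.4 there) tracks a reference
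good for each pair of a round and an agent. It also tracks the goods at which
the bag filling stopped, including those not allocated in that round, and it
splits into cases according to whether the best of them later lands in the
agent's own bundle. We use a single reference value: that of the best good that
actually completed a cake-free bundle. This good lies outside all other bundles,
so the bookkeeping and the case distinction disappear.

The same lemma verifies the algorithm of Li et al. A small refinement shows
that their algorithm, with adjusted thresholds, achieves
PROP$\frac{n-1}{n}\alpha$. This closes the gap between their upper and lower
bounds for proportionality and is, to our knowledge, new.

In Section~\ref{sec:po}, we reprove that every maximum Nash welfare allocation is
PROP$\alpha$ \citep[Theorem~5.1]{LLLW24}. We keep the transfer argument of the
original proof, remove its three preliminary reductions, and replace its
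closing calculation by the convexity of $1/x$. We do not revisit the results of
Li et al.\ on envy-freeness.

\subsection{Related Work}

Discrete versions of the Dubins--Spanier knife are known for indivisible goods
on a line. \citet{Suk19} used one to give every agent her proportional share
less $\frac{n-1}{n}$ times the value of her best good, and \citet{ACIW22}
computed connected PROP1 allocations. Our algorithm is this procedure with the
PROP$\alpha$ stopping rule, on a line that ends with the cake.

For mixed goods, \citet{BLLLL21} introduced \emph{envy-freeness for mixed goods}
(EFM) and proved that it can always be satisfied. \citet{BLLW21} approximated
maximin shares by filling a bag and topping it up with cake; see \citet{LLSW24}
for a survey. The closest work is that of \citet{LLLW24}. The idea of bounding
$\alpha$ by counting the bundles that hold the cake is theirs: it appears in
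their Claim~4.2 and in their proof that EFM implies PROP$\alpha$ (Theorem~6.4).
That implication gives a second route to PROP$\alpha$, but finding an EFM
allocation includes envy-free cake cutting as a special case. For the latter,
polynomial query bounds were obtained only recently \citep{MS26,Aziz26,FH26}.

On the side of efficiency, \citet{CKMPSW19} used transfers between two agents to
show that maximum Nash welfare allocations are envy-free up to one good.
\citet{NS23} studied the envy guarantees of these allocations for mixed goods.

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of agents, a set $M=\{o_1,\dots,o_m\}$ of
indivisible goods, and a cake $C=[0,1)$. A \emph{bundle} consists of a subset of
$M$ and a countable union of intervals of $C$. An \emph{allocation} is a
partition of $M\cup C$ into possibly empty bundles $A_i=M_i\cup C_i$, one for
each agent. Each utility function $u_i$ is non-negative and additive, is given
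on $C$ by an integrable density, and is scaled so that $u_i(M\cup C)=1$. The
\emph{indivisibility ratio} of agent $i$ is then $\alpha_i=u_i(M)$.

\begin{definition}[PROP$\alpha$ \& PROP$\lambda\alpha$]
For a parameter $\lambda\in[0,1]$ and a bundle $S$, let
\[
  \varphi_i(S)=u_i(S)+\lambda\,\alpha_i\max_{g\in M\setminus S}u_i(g),
\]
where a maximum over the empty set is $0$. Agent $i$ \emph{accepts} $S$ if
$\varphi_i(S)\ge1/n$, and \emph{rejects} it otherwise. An allocation is
\emph{PROP$\lambda\alpha$} if every agent accepts her own bundle. It is
\emph{PROP$\alpha$} if this holds with $\lambda=1$.
\end{definition}

We take $\lambda=1$ everywhere except in Section~\ref{sec:tight}. The function
$\varphi_i$ is monotone, since adding a good $g$ raises its first term by
$u_i(g)$ and lowers its second by at most $u_i(g)$, while adding cake does not
affect the second term.

\begin{definition}[PO \& MNW]
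An allocation is \emph{Pareto optimal} (PO) if no allocation makes some agent
better off and none worse off. It has \emph{maximum Nash welfare} (MNW) if it
gives positive utility to as many agents as possible and, among such
allocations, has the largest product of positive utilities.
\end{definition}

A Pareto improvement raises either this number or this product, so MNW implies
PO.

Algorithms access the cake in the model of \citet{RW98}. We need only \emph{cut
queries}: given $i$, $a$ and $\beta$, the query returns the least $x$ with
$u_i([a,x))=\beta$, or reports that there is none. Queries and arithmetic
operations have unit cost.

\section{Existence and Computation of PROP$\alpha$}\label{sec:prop}

We first describe and analyze the moving knife. We then apply the analysis to
the algorithm of \citet{LLLW24} and determine the best possible $\lambda$.

\subsection{The Algorithm}

Arrange $o_1,\dots,o_m$ on a line, followed by the cake.
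Algorithm~\ref{alg:knife} hands out this line from left to right, so the
unallocated part always has the form $R=\hat M\cup[a,1)$ with
$\hat M\subseteq M$. The \emph{prefixes} of $R$ are the initial segments of
$\hat M$, including the empty one, followed by the sets $\hat M\cup[a,x)$ for
$a<x\le1$. An agent is \emph{waiting} until she is assigned a bundle.

\begin{algorithm}[ht]
\caption{The moving knife, with the cake placed last}\label{alg:knife}
$R\leftarrow M\cup C$\;
\While{at least two agents are waiting}{
  Let $S$ be the shortest prefix of $R$ that some waiting agent $i$ accepts\;
  $A_i\leftarrow S$, \ $R\leftarrow R\setminus S$\;
}
Assign $R$ to the agent who is still waiting\;
\end{algorithm}

If some waiting agent accepts $R$, then $S$ exists and is found as follows. Test
the at most $m+1$ initial segments of $\hat M$. If all waiting agents reject all
of them, ask each waiting agent $i$ to cut a piece of value
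$1/n-\varphi_i(\hat M)$ starting from $a$, and take the leftmost answer.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:knife} computes a PROP$\alpha$ allocation of every instance,
using polynomial time and at most $n^2$ cut queries.
\end{theorem}

The analysis concerns one agent at a time, so we write $u$, $\alpha$ and
$\varphi$ without her index.

\begin{lemma}\label{lem:count}
Let $P_1,\dots,P_n$ be a partition of $M\cup C$ into bundles, and let
$0\le k<n$. Suppose that
\begin{itemize}
\item[(i)] for $j\le k$, we have $P_j\subseteq M$ and
  $\varphi(P_j\setminus\{g_j\})\le1/n$ for some $g_j\in P_j$;
\item[(ii)] for $k<j<n$, we have $\varphi(P_j)\le1/n$.
\end{itemize}
Then $\varphi(P_n)\ge1/n$.
\end{lemma}

\begin{proof}
Suppose that $\varphi(P_n)<1/n$. The bundles $P_{k+1},\dots,P_n$ contain the
whole cake and are each worth at most $1/n$. Hence $1-\alpha\le(n-k)/n$, that
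is, $k\le n\alpha$.

Let $w=\max_{j\le k}u(g_j)$, with $w=0$ if $k=0$. For $j\le k$, condition (i)
gives $u(P_j)-u(g_j)+\alpha u(g_j)\le1/n$. For $j>k$, all of $g_1,\dots,g_k$ lie
outside $P_j$, so $u(P_j)+\alpha w\le\varphi(P_j)$. Therefore
\[
  u(P_j)\le\frac1n+(1-\alpha)w\quad(j\le k),\qquad
  u(P_j)\le\frac1n-\alpha w\quad(j>k),
\]
with strict inequality for $j=n$. Summing over $j$ gives
$1<1+(k-n\alpha)w\le1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that after any $r\le n-1$ rounds, every waiting agent accepts the
remainder $R$. Then every round can be carried out, and the last agent is
satisfied too. The bounds on time and queries follow from the implementation
above.

Suppose that a waiting agent rejects $R$, and hence also the empty bundle. Let
$S$ be one of the $r$ bundles handed out. By the choice of $S$, she rejects all
its proper prefixes. If $S$ ends with an indivisible good, then $S\subseteq M$
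because the cake comes last, so $S$ satisfies (i). If $S$ ends in the cake, then
it satisfies (ii) by continuity. An empty bundle also satisfies (ii). Now apply
Lemma~\ref{lem:count} to these $r$ bundles, $n-1-r$ further empty bundles, and
$P_n=R$. It shows that she accepts $R$, a contradiction.
\end{proof}

\subsection{The Original Algorithm and the Exact Fraction}\label{sec:tight}

The algorithm of \citet{LLLW24}, which we call \emph{bag filling}, differs from
Algorithm~\ref{alg:knife} only in how a round chooses its bundle. We state the
rule for a general $\lambda$ and make its boundary cases explicit. If a waiting
agent accepts the empty bundle, she receives it. Otherwise, let $B$ be the
longest initial segment of $\hat M$, listed in any order, that all waiting
agents reject.
\begin{itemize}
\item Case 1: all waiting agents reject $B\cup[a,1)$. Add the next good of
  $\hat M$ to $B$, and give the result to a waiting agent who accepts it.
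\item Case 2: otherwise, find the least $x$ such that some waiting agent accepts
  $B\cup[a,x)$, and give her this bundle.
\end{itemize}
If some waiting agent accepts $R$, the round can be carried out in polynomial
time as before, since Case~1 then forces $B\ne\hat M$.

For $\lambda=1$, the proof of Theorem~\ref{thm:main} applies: for a waiting
agent who rejects $R$, the Case~1 bundles satisfy (i) and all others satisfy
(ii). This proves Theorem~4.1 of Li et al.\ for their own algorithm. Case~1
gives more information than (i), however, because $B$ is rejected even with the
remaining cake added. Keeping this term yields the exact fraction.

\begin{theorem}\label{thm:tight}
With $\lambda=\frac{n-1}{n}$, bag filling computes a PROP$\frac{n-1}{n}\alpha$
allocation of every instance in polynomial time. For $n\ge2$ and
$\lambda<\frac{n-1}{n}$, a PROP$\lambda\alpha$ allocation need not exist.
\end{theorem}

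\begin{proof}
Suppose again that a waiting agent rejects $R$ after at most $n-1$ rounds. Form
$P_1,\dots,P_n$ as before, where $P_1,\dots,P_k$ are the Case~1 bundles and
$P_n=R$. For $j\le k$, let $g_j$ be the good added last to $P_j$. Put
$w=\max_{j\le k}u(g_j)$ and $c=u(R\cap C)$.

As before, $u(P_j)\le1/n-\lambda\alpha w$ for $j>k$, strictly for $j=n$. For
$j\le k$, she rejects $(P_j\setminus\{g_j\})\cup(R\cap C)$ by Case~1 and
monotonicity, so $u(P_j)\le1/n+(1-\lambda\alpha)w-c$. Summing over $j$ and using
$n\lambda=n-1$, we get
\begin{equation}\label{eq:excess}
  k(w-c)>(n-1)\alpha w.
\end{equation}
In particular, $w>c$ and $1\le k\le n-1$. The cake outside $R$ lies in
$P_{k+1},\dots,P_{n-1}$, each of which is worth at most $\frac1n<\frac1{n-1}$.
Thus $1-\alpha-c\le\frac{n-1-k}{n-1}$, that is, $k\le(n-1)(\alpha+c)$. Since
$w\le u(M)=\alpha$,
\[
  k(w-c)\le(n-1)(\alpha+c)(w-c)\le(n-1)\alpha w,
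\]
which contradicts \eqref{eq:excess}.

The second statement is Theorem~4.5 of \citet{LLLW24}. For completeness, take a
worthless cake and $n-1$ goods that everyone values at $\frac1{n-1}$, as in
\citet[Example~1]{Suk19}. Some agent receives no good, and she accepts her
bundle only if $\frac{\lambda}{n-1}\ge\frac1n$.
\end{proof}

\section{Compatibility of PROP$\alpha$ and PO}\label{sec:po}

We finally turn to efficiency. Inequality \eqref{eq:transfer} below and its
summation over small pieces follow \citet[Lemma~5.7]{LLLW24}, who build on
\citet{CKMPSW19}. The simplification is that worthless goods, agents with zero
utility and unenvied agents need no separate reductions, and that the last step
is one use of convexity.

\begin{theorem}\label{thm:mnw}
Every MNW allocation is both PO and PROP$\alpha$.
\end{theorem}

\begin{proof}
We have already noted that it is PO. Fix an agent $i$, and let $v=u_i(A_i)$ and
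$w=\max_{g\in M\setminus M_i}u_i(g)$. Fix $\varepsilon>0$ and $j\ne i$. Split
$A_j$ into \emph{pieces}: its single indivisible goods, and finitely many slices
$C_j\cap[x,y)$, each worth at most $\varepsilon$ to agent $i$.

Consider moving a piece $p$ with $u_i(p)>0$ from $j$ to $i$. By PO, we have
$u_j(p)>0$. We claim that
\begin{equation}\label{eq:transfer}
  \frac{u_i(p)}{v+u_i(p)}\le\frac{u_j(p)}{u_j(A_j)}.
\end{equation}
This is clear if the right side equals $1$. Otherwise both agents have positive
utility after the move. The MNW property then forces $v>0$ and
$(v+u_i(p))(u_j(A_j)-u_j(p))\le v\,u_j(A_j)$, which rearranges to
\eqref{eq:transfer}.

Sum \eqref{eq:transfer} over the pieces with $u_i(p)>0$. Since $u_i(p)\le w$ for
a good and $u_i(p)\le\varepsilon$ for a slice,
\[
  \frac{u_i(M_j)}{v+\varepsilon+w}+\frac{u_i(C_j)}{v+\varepsilon}\le1.
\]
This also holds for $j=i$, where the left side is at most $v/(v+\varepsilon)$.
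Summing over all $j$ and using the convexity of $1/x$, we obtain
\[
  n\ \ge\ \frac{\alpha_i}{v+\varepsilon+w}+\frac{1-\alpha_i}{v+\varepsilon}
   \ \ge\ \frac{1}{v+\varepsilon+\alpha_iw}.
\]
Letting $\varepsilon\to0$ gives $v+\alpha_iw\ge1/n$.
\end{proof}

\section{Conclusion}

For non-negative additive utilities, the ordinary moving knife finds a
PROP$\alpha$ allocation once the cake is placed after the indivisible goods. The
indivisibility ratio enters as a bound on the fraction of bundles at which the
knife can overshoot. Applied to bag filling, the same count shows that
$\frac{n-1}{n}$ is the smallest coefficient of $\alpha$ that can be guaranteed.
MNW allocations do not in general achieve this coefficient
\citep[Theorem~5.8]{LLLW24}, and we leave open whether
PROP$\frac{n-1}{n}\alpha$ is compatible with PO, say for piecewise constant
densities.

\begin{thebibliography}{99}

\bibitem[Aziz(2026)]{Aziz26}
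H.~Aziz.
A deterministic polynomial-query protocol for envy-free cake cutting.
arXiv:2611.30002, 2026.

\bibitem[Aziz et~al.(2022)]{ACIW22}
H.~Aziz, I.~Caragiannis, A.~Igarashi, and T.~Walsh.
Fair allocation of indivisible goods and chores.
\emph{Autonomous Agents and Multi-Agent Systems}, 36:3, 2022. arXiv:1807.10684.

\bibitem[Bei et~al.(2021a)]{BLLLL21}
X.~Bei, Z.~Li, J.~Liu, S.~Liu, and X.~Lu.
Fair division of mixed divisible and indivisible goods.
\emph{Artificial Intelligence}, 293:103436, 2021.

\bibitem[Bei et~al.(2021b)]{BLLW21}
X.~Bei, S.~Liu, X.~Lu, and H.~Wang.
Maximin fairness with mixed divisible and indivisible goods.
\emph{Autonomous Agents and Multi-Agent Systems}, 35:34, 2021. arXiv:2002.05245.

\bibitem[Caragiannis et~al.(2019)]{CKMPSW19}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Transactions on Economics and Computation}, 7(3):12, 2019.

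\bibitem[Conitzer et~al.(2017)]{CFS17}
V.~Conitzer, R.~Freeman, and N.~Shah.
Fair public decision making.
In \emph{Proceedings of EC}, pages 629--646, 2017.

\bibitem[Dubins and Spanier(1961)]{DS61}
L.~E. Dubins and E.~H. Spanier.
How to cut a cake fairly.
\emph{American Mathematical Monthly}, 68(1):1--17, 1961.

\bibitem[Farhadi and Hajiaghayi(2026)]{FH26}
A.~Farhadi and M.~Hajiaghayi.
The query complexity of envy-free division: Cake, chores, and mixed resources.
arXiv:2611.11424, 2026.

\bibitem[Li et~al.(2024)]{LLLW24}
B.~Li, Z.~Li, S.~Liu, and Z.~Wu.
Allocating mixed goods with customized fairness and indivisibility ratio.
In \emph{Proceedings of IJCAI}, pages 2868--2876, 2024.
Statement numbers refer to arXiv:2404.18132.

\bibitem[Liu et~al.(2024)]{LLSW24}
S.~Liu, X.~Lu, M.~Suzuki, and T.~Walsh.
Mixed fair division: A survey.
\emph{Journal of Artificial Intelligence Research}, 80:1373--1406, 2024.

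\bibitem[Mackenzie and Suzuki(2026)]{MS26}
S.~Mackenzie and M.~Suzuki.
Exact envy-free cake cutting with polynomial expected queries.
arXiv:2610.28535, 2026.

\bibitem[Nishimura and Sumita(2023)]{NS23}
K.~Nishimura and H.~Sumita.
Envy-freeness and maximum Nash welfare for mixed divisible and indivisible goods.
arXiv:2302.13342, 2023.

\bibitem[Robertson and Webb(1998)]{RW98}
J.~Robertson and W.~Webb.
\emph{Cake-Cutting Algorithms: Be Fair If You Can}.
A K Peters, 1998.

\bibitem[Suksompong(2019)]{Suk19}
W.~Suksompong.
Fairly allocating contiguous blocks of indivisible items.
\emph{Discrete Applied Mathematics}, 260:227--236, 2019. arXiv:1707.00345.

\end{thebibliography}

\end{document}
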